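# Sharp Approximation Rates for Landmark-Coherent Mixture Heads and Markov Competing-Risks Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep competing-risks models often predict the time remaining after a landmark by mixing fixed components with softmax weights. In clinical use the prediction is repeated as the stay continues. We call such a head *coherent* if each of its outputs is compatible with the same head being correct at all later landmarks, and we determine how large a coherent head must be. The targets are β-Hölder cause-specific densities on a unit horizon, with the densities and the event-free probability bounded away from zero. For landmark spacing Δ, the number of components needed for worst-case error ε in $L^q$, $2\le q\le\infty$, has exact order

$$\min\{\varepsilon^{-2/\beta}/\log(1/\varepsilon),\ \varepsilon^{-1/\beta}+1/\Delta\}.$$

The same argument gives the approximation power of time-homogeneous Markov multistate (phase-type) models on this class. With $M$ transient states, the worst-case error has order $(M\log M)^{-\beta/2}$ for densities and $(M\log M)^{-(\beta+1)/2}$ for cumulative incidence. Fixed Erlang chains attain these orders, and no transition structure improves them, even one chosen for the target. The lower bound rests on a determinant inequality derived from the matrix-tree theorem.

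## 1 Introduction

A prognosis in intensive care is revised many times. If a patient is still in the unit at hour 25, the prediction issued then should agree, on average, with the prediction from hour 24 conditioned on one more event-free hour. This is the consistency condition of Jewell & Nielsen (1993). Predictions that violate it cannot all be correct.

M2M-FSurv (Anonymous, 2026) predicts discharge and death from a single 24-hour landmark. Its encoder supplies softmax weights for normalized B-splines in the time since the landmark, so every output is a valid competing-risks distribution. It is natural to want a head that can be reused every hour, with every output also admitting a consistent continuation. Whether such a head can keep the accuracy of splines is a question about the head alone, because no encoder can produce a distribution that the head does not contain.

The question leads to an older one. Hospital stays have long been modeled as absorption times of Markov chains on latent states (Aalen, 1995; Faddy & McClean, 1999). These phase-type laws are weakly dense among event-time distributions. To our knowledge, the number of states required to approximate smooth densities has not been determined. Erlang mixtures use about $\varepsilon^{-2/\beta}$ states, whereas parameter counting suggests that $\varepsilon^{-1/\beta}$ might suffice. Feedback makes a gain plausible, since a cycle of about $N$ states can sustain an oscillation of frequency $N$ over the whole horizon.

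This paper makes three contributions. First, we identify coherent mixture heads with latent Markov models. We also show that a fixed-knot spline head can be correct at two closely spaced landmarks only if its first prediction is a single polynomial for each cause. Second, for Hölder targets whose densities and event-free probability are bounded below, we find the minimal size of a coherent head, up to constants, at every landmark spacing. Third, for the same targets, we find the exact order of phase-type approximation, including its logarithmic factor. In the worst case, feedback does not improve the order.

## 2 Related Work

**Landmarking and temporal consistency.** Landmark methods fit a prediction model to the subjects still at risk (van Houwelingen, 2007), and they need not satisfy the condition of Jewell & Nielsen (1993). Maystre & Russo (2022) use temporal consistency as a training principle. In interest-rate theory, Björk & Christensen (1999) ask which families of curves are compatible with given dynamics. Our concern is how much approximation power such compatibility costs.

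**Phase-type distributions.** The link between invariant polytopes and Markov representations is classical (O'Cinneide, 1990; Benvenuti & Farina, 2004). Proposition 4.1(a) is a finite-horizon form of it. Aldous & Shepp (1987) prove that an $M$-state law has squared coefficient of variation at least $1/M$, and Telek (2000) treats discrete time. These bounds obstruct concentrated targets, but not small smooth perturbations of a flat density. Dmitriev & Dynkin (1946) bound the persistence of one oscillating eigenmode. Ohga et al. (2023) compare the antisymmetric and symmetric parts of a generator on one pair of observables. Lemma A.3 makes a comparison of this kind for many modes at once.

**Approximation with nonnegative coefficients.** Orders of the form $M^{-\beta/2}$ are familiar from polynomials with positive coefficients (Lorentz, 1963) and Gamma mixtures (Bochkina & Rousseau, 2017). Our Erlang construction belongs to this line and gains a logarithm. The main new result is the matching lower bound over all chains. As in the theory accompanying M2M-FSurv, we assume densities bounded below. Without that assumption, nonnegative B-spline coefficients can already lose approximation order (de Boor & Daniel, 1974).

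## 3 Methodology

### 3.1 Problem Formulation

Rescale time so that the horizon is 1, and let $[K]=\{1,\dots,K\}$ index the causes. A *prediction* is a subprobability measure $\mu$ on $(0,1]\times[K]$. Its missing mass is the probability of remaining event-free.

For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $\|f\|_{C^\beta}$ be the sum of $\max_{j\le r}\|f^{(j)}\|_\infty$ and the $(\beta-r)$-Hölder seminorm of $f^{(r)}$. The target class is

$$\mathcal F=\Big\{(f_1,\dots,f_K):\ \|f_k\|_{C^\beta}\le R,\quad f_k\ge a,\quad \sum_k\int_0^1 f_k\le 1-s_*\Big\},$$

where $0<a<R$, $s_*>0$ and $Ka<1-s_*$. Constants $c,C$, and those implicit in $\asymp$, depend only on $(\beta,R,a,s_*,K)$.

If $\mu$ has densities $g_k$, put $\|\mu-f\|_q=\max_k\|g_k-f_k\|_{L^q[0,1]}$. Otherwise this error is infinite. The error in cumulative incidence is

$$d_{\rm CIF}(\mu,f)=\max_k\sup_{t\le1}\Big|\mu((0,t]\times\{k\})-\int_0^tf_k\Big|.$$

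### 3.2 Model Description

**Mixture heads.** A head of size $M$ consists of fixed predictions $\theta=(\theta_1,\dots,\theta_M)^\top$. Its predictions are $\alpha\theta=\sum_m\alpha_m\theta_m$, for row vectors $\alpha$ in

$$\mathcal A_M=\Big\{\alpha\ge0:\ \sum_m\alpha_m\le1\Big\}.$$

A softmax with one extra event-free category produces the interior of $\mathcal A_M$. The M2M-FSurv head has this form, with one component for each pair of a cause and a B-spline.

**Coherence.** Let the landmarks be $0,\Delta,2\Delta,\dots$, with $0<\Delta\le1$. A prediction $\mu$ of the head is *sustainable* if there exist an event time $T\in(0,\infty]$, a cause $J$ and a filtration $(\mathcal G_j)$ with the following properties:

- $\mathcal G_0$ is trivial and $\{T>j\Delta\}\in\mathcal G_j$.
- Almost surely on $\{T>j\Delta\}$, the conditional law of $(T-j\Delta,J)$ given $\mathcal G_j$, restricted to the horizon, is a prediction of the head.
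- At $j=0$ this prediction is $\mu$.

The head is *Δ-coherent* if $\alpha\theta$ is sustainable for every interior $\alpha$. It is *0-coherent* if it is Δ-coherent for every $\Delta\in(0,1]$. The information arriving between landmarks is unrestricted, and no Markov property is assumed.

**Markov heads.** Take a time-homogeneous continuous-time Markov chain with $M$ transient states and $K$ absorbing states. Let $\theta_m$ be the law of the time and type of absorption from state $m$, restricted to the horizon. We write $\mathrm{PH}_M$ for the set of predictions obtained from all such chains and all initial distributions on the transient states.

The *Erlang head* has one line of states for each cause, traversed at a common rate $\lambda$. Its component densities are $\lambda e^{-\lambda t}(\lambda t)^j/j!$.

## 4 Theoretical Analysis

### 4.1 Structure of coherent heads

Write $\Delta+A$ for the shift of a set $A$ in its time coordinate.

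**Proposition 4.1 (Coherence is a Markov property).** Let $0<\Delta\le1$.

(a) A head is Δ-coherent if and only if there is a nonnegative matrix $P$ with $\sum_lP_{ml}\le1-\theta_m((0,\Delta]\times[K])$ for every $m$, such that

$$\theta(\Delta+A)=P\,\theta(A)\qquad\text{for all measurable }A\subset(0,1-\Delta]\times[K].\tag{1}$$

In particular, Markov heads are 0-coherent.

(b) Suppose the component densities are splines with common knots, and Δ is smaller than every gap between consecutive knots, counting 0 and 1 as knots. Then each cause-specific density of a sustainable prediction is one polynomial on $[0,1]$.

Part (b) uses only two landmarks. A cubic head whose knots are more than an hour apart can be correct at hours 24 and 25 only if the densities at hour 24 are cubic over the entire horizon.

### 4.2 Approximation results

Let $M_q(\varepsilon,\Delta)$ be the smallest size of a Δ-coherent head that contains, for every $f\in\mathcal F$, a prediction with $\|\mu-f\|_q\le\varepsilon$.

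**Theorem 4.2 (Minimal size of a coherent head).** There is $\varepsilon_0>0$ such that, uniformly over $0<\varepsilon\le\varepsilon_0$, $0\le\Delta\le1$ and $2\le q\le\infty$,

$$M_q(\varepsilon,\Delta)\asymp\min\left\{\frac{\varepsilon^{-2/\beta}}{\log(1/\varepsilon)},\ \ \varepsilon^{-1/\beta}+\frac1\Delta\right\},$$

where $1/0=\infty$. The Erlang head attains the first term. Uniform B-splines whose knot spacing divides Δ attain the second.

The best accuracy therefore changes abruptly when $M$ passes the order of $1/\Delta$, the number of landmarks in one horizon. For large $M$, it has order $M^{-\beta}$ if $M\ge C/\Delta$, and order $(M\log M)^{-\beta/2}$ if $M\le c/\Delta$. For scale, M2M-FSurv has 64 components on MIMIC-III, and its horizon contains 5,000 hourly landmarks.

**Theorem 4.3 (Exact order of phase-type approximation).** For all sufficiently large $M$ and all $2\le q\le\infty$,

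$$\sup_{f\in\mathcal F}\ \inf_{\mu\in\mathrm{PH}_M}\|\mu-f\|_q\asymp(M\log M)^{-\beta/2},$$

$$\sup_{f\in\mathcal F}\ \inf_{\mu\in\mathrm{PH}_M}d_{\rm CIF}(\mu,f)\asymp(M\log M)^{-(\beta+1)/2}.$$

The upper bounds hold with a single acyclic generator, where only the initial distribution depends on $f$.

The lower bounds allow arbitrary cycles and transition rates, chosen with knowledge of $f$. They therefore also cover a network that outputs a separate generator for each patient.

The proof has three parts. A target containing $N$ frequencies of order $N$ forces the chain to retain about $N$ independent oscillations. A volume argument locates a landmark at which they decay, on average, at rate $O(\log N)$. The matrix-tree theorem then shows that, for finely spaced landmarks, each oscillation requires on average about $N/\log N$ states, even when the oscillations share states. Complete proofs are in Appendix A.

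## 5 Conclusion

A mixture head whose outputs all admit consistent continuations is a latent Markov model. For smooth densities bounded below and sufficiently frequent landmarks, it needs nearly the square of the number of components that suffices at one landmark. At every spacing, either Erlang chains or uniform splines aligned with the landmarks have optimal size up to constants.

**Limitations.** The results concern worst-case approximation. They do not address training or make a fitted encoder temporally consistent. We do not determine the sharp order in total variation or for densities with zeros. Theorem 4.2 requires the same components at every landmark and sustainability of every softmax output. It does not cover restricted weights, heads that are not mixtures, or components that move with the landmark, such as splines with knots anchored at admission.

## A Appendix

### A.1 Proof of Proposition 4.1

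Let $\mu$ be sustainable. The predictions of the head form a compact convex set of finite dimension, so the average prediction at landmark Δ among survivors belongs to it. By the tower property, some $\alpha'\in\mathcal A_M$ satisfies

$$\mu(\Delta+A)=\mathbb P(T>\Delta)\,\alpha'\theta(A),\qquad A\subset(0,1-\Delta]\times[K].\tag{2}$$

**(a)** Suppose the head is coherent. Let interior weights tend to the $m$th unit vector, and take a subsequential limit of $\mathbb P(T>\Delta)\alpha'$. This limit is the required $m$th row of $P$.

Conversely, suppose $P$ exists. Iterating (1) gives

$$\theta(p\Delta+A)=P^p\theta(A),\qquad A\subset(0,1-p\Delta]\times[K].\tag{3}$$

For $\alpha\in\mathcal A_M$, put $s(\alpha)=1-\alpha\theta((0,\Delta]\times[K])$. The row-sum condition gives $\alpha P\mathbf 1\le s(\alpha)$. Hence the sequence $\alpha^{(0)}=\alpha$, $\alpha^{(j+1)}=\alpha^{(j)}P/s(\alpha^{(j)})$ stays in $\mathcal A_M$. We stop it if a denominator vanishes, since then nobody survives.

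Given survival to $j\Delta$, let the event law on the next interval be $\alpha^{(j)}\theta$ restricted to $(0,\Delta]\times[K]$. This defines $(T,J)$. For $A\subset(0,\Delta]\times[K]$,

$$\mathbb P\big((T-j\Delta,J)\in p\Delta+A\mid T>j\Delta\big)=\alpha^{(j)}P^p\theta(A).$$

By (3), the conditional law equals $\alpha^{(j)}\theta$ on the whole horizon. The filtration generated by the survival indicators therefore shows that $\alpha\theta$ is sustainable. For a Markov head with transient generator $Q$, take $P=e^{\Delta Q}$.

**(b)** By (2), the shifted density $g_k(\Delta+\cdot)$ agrees on $(0,1-\Delta)$ with a spline having the given knots. If $\kappa$ is an interior knot, then $\kappa-\Delta$ lies in this interval and is not a knot. So the polynomial pieces of $g_k$ on the two sides of $\kappa$ coincide. ∎

### A.2 Upper bounds

Extend each $f_k$ to a 2-periodic function with $C^\beta$ norm at most $C$. By equicontinuity, there is $\delta\in(0,1)$, depending only on $\mathcal F$, such that

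$$f_k\ge a/2\ \text{ on }[0,1+\delta],\qquad\sum_k\int_0^{1+\delta}f_k\le1-s_*/2.\tag{4}$$

All $o(1)$ terms below are uniform over $\mathcal F$.

**Lemma A.1 (Erlang head).** For large $\lambda$, the Erlang head with $\lceil(1+\delta)\lambda\rceil$ states per cause contains, for each $f\in\mathcal F$, a prediction with

$$\|\mu-f\|_\infty\le C(\lambda\log\lambda)^{-\beta/2},\qquad d_{\rm CIF}(\mu,f)\le C(\lambda\log\lambda)^{-(\beta+1)/2}.$$

*Proof.* Fix $k$, and let $V_l$ be the de la Vallée Poussin mean of $f_k$ of order $2^l$. It is a trigonometric polynomial with angular frequencies at most $\nu_l=2\pi2^l$, and $\|f_k-V_l\|_\infty\le C2^{-l\beta}$ by Jackson's theorem (DeVore & Lorentz, 1993). These means preserve constants and commute with differentiation. Applying the same bound to a periodic antiderivative of the centered function gives

$$\sup_t\Big|\int_0^t(f_k-V_l)\Big|\le C2^{-l(\beta+1)}.$$

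Let $l_*$ be the largest integer with $2\nu_{l_*}^2\le(\beta/8)\lambda\log\lambda$, so that $2^{l_*}\asymp\sqrt{\lambda\log\lambda}$. With $\partial$ denoting differentiation, set

$$w_j=\big[(1+\partial/\lambda)^jV_{l_*}\big](0).$$

Checking each exponential $e^{i\xi t}$ separately gives the exact identity

$$\sum_{j\ge0}w_j\,e^{-\lambda t}\frac{(\lambda t)^j}{j!}=V_{l_*}(t).\tag{5}$$

We use the weights $w_j/\lambda$ for $j<(1+\delta)\lambda$.

*The weights are admissible.* On trigonometric polynomials with frequencies at most $\nu\le\lambda/2$, Bernstein's inequality gives $\|\partial\|\le\nu$ in the uniform norm. The logarithmic series then gives $1+\partial/\lambda=e^{\partial/\lambda}e^\Gamma$, where $\Gamma$ commutes with $\partial$ and $\|\Gamma\|\le\nu^2/\lambda^2$. The operator $e^{j\partial/\lambda}$ is translation by $j/\lambda$. Apply this to $V_0$ and to each $V_l-V_{l-1}$. For $j\le2\lambda$,

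$$|w_j-V_{l_*}(j/\lambda)|\le C\sum_{l\le l_*}2^{-l\beta}\big(e^{2\nu_l^2/\lambda}-1\big)\le C\big(\lambda^{-1/2}+\lambda^{-\beta/4}\lambda^{\beta/8}\big),$$

where the sum was split at $\nu_l=\lambda^{1/4}$. Thus $w_j=f_k(j/\lambda)+o(1)$. By (4) and a Riemann sum, the retained weights are positive and their total over all causes is less than 1.

*The tail of (5) is negligible.* The Fourier expansion gives $|w_j|\le C\lambda b^j$, where $b=(1+\nu_{l_*}^2/\lambda^2)^{1/2}\to1$. For $t\le1$, multiplying the $j$th term by $(1+\delta)^{j-(1+\delta)\lambda}$ gives

$$\sum_{j\ge(1+\delta)\lambda}b^je^{-\lambda t}\frac{(\lambda t)^j}{j!}\le\exp\big\{\lambda\big[b(1+\delta)-1-(1+\delta)\log(1+\delta)\big]\big\}\le e^{-c\lambda}.$$

Both error bounds follow. ∎

**Lemma A.2 (Aligned splines).** For $0<\Delta\le1$ and large $N$, some Δ-coherent head of size at most $C(N+1/\Delta)$ approximates every $f\in\mathcal F$ with uniform error at most $CN^{-\beta}$.

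*Proof.* Put $h=\Delta/\lceil\Delta N\rceil$, so that $N\le1/h\le N+1/\Delta$. Let $B_i$ be the degree-$r$ B-splines with knots $h\mathbb Z$, and keep those that are nonzero somewhere on $(0,1)$. For each cause, normalize them to probability densities on $(0,\infty)$, then restrict them to the horizon.

A left shift by Δ sends each of these densities on $(0,\infty)$ to a multiple of another, or to zero. The multiple is its probability of exceeding Δ. Proposition 4.1(a) gives coherence.

There is a finitely supported sequence $(c_l)$, independent of $h$ and summing to 1, such that

$$f\mapsto\sum_i\Big(\sum_lc_lf((i+l)h)\Big)B_i$$

reproduces polynomials of degree at most $r$ (Lyche & Schumaker, 1975). Taylor's theorem gives error at most $Ch^\beta$ for $f_k$. The coefficients equal $f_k(ih)+o(1)$, so the retained ones are positive. The total weight is $\sum_k\int_0^1f_k+o(1)<1$. ∎

### A.3 A determinant inequality

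Write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of a complex matrix, and $\operatorname{vol}X=\det(X^*X)^{1/2}$. We use standard consequences of the singular value decomposition and interlacing. If $X_1,X_2$ have $d$ columns, then

$$|\det(X_2^*GX_1)|\le\sigma_1(G)\cdots\sigma_d(G)\operatorname{vol}X_1\operatorname{vol}X_2.\tag{6}$$

If $X$ has $d+1$ columns, $G$ is square, and $Z$ is $(d+1)\times d$ with orthonormal columns, then

$$\operatorname{vol}X\le\|X\|\operatorname{vol}(XZ),\qquad\sigma_{d+1}(X)\operatorname{vol}(XGZ)\le\|G\|^d\operatorname{vol}X.\tag{7}$$

**Lemma A.3.** Let $B$ be a real $M\times M$ matrix with nonpositive off-diagonal entries and nonnegative row and column sums. Suppose $E=(B+B^\top)/2$ is positive definite. Then for $1\le d\le M$ and $X_1,X_2\in\mathbb C^{M\times d}$,

$$|\det(X_2^*BX_1)|\le\Big(\frac{eM}d\Big)^d\det(X_1^*EX_1)^{1/2}\det(X_2^*EX_2)^{1/2}.\tag{8}$$

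*Proof.* The directed matrix-tree theorem (Tutte, 1948) writes the determinant of an $M\times M$ matrix as a sum over rooted spanning forests. Each forest contributes the product of the negated off-diagonal entries on its edges and the row sums at its roots. The determinant is thus a homogeneous polynomial of degree $M$ in these quantities, with nonnegative coefficients.

For $0<\kappa\le1$, let

$$B_\kappa=\tfrac{1+\kappa}2B+\tfrac{1-\kappa}2B^\top.$$

Each negated off-diagonal entry and each row sum of $B_\kappa$ lies between 0 and $1+\kappa$ times the corresponding quantity for $E$. Hence $\det B_\kappa\le(1+\kappa)^M\det E$.

Write $E^{-1/2}BE^{-1/2}=I+A$, where $A$ is real and antisymmetric, with eigenvalues $i\tau_1,\dots,i\tau_M$. The last inequality becomes

$$\prod_{j=1}^M(1+\kappa^2\tau_j^2)^{1/2}=\det(I+\kappa A)\le e^{\kappa M}.$$

The singular values of $I+A$ are $(1+\tau_j^2)^{1/2}$. Each factor on the left is at least 1, and at least $\kappa$ times the corresponding singular value. The product of the $d$ largest singular values is therefore at most $\kappa^{-d}e^{\kappa M}$. Take $\kappa=d/M$, and apply (6) to $E^{1/2}X_1$, $E^{1/2}X_2$ and $G=I+A$. ∎

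### A.4 The lower bound

**Proposition A.4.** There are $c_0,c>0$ with the following property. Let $N$ be a sufficiently large power of 2, let $\gamma=c_0N^{-\beta}$, and let $0\le\Delta\le1/(20N)$. There is $f\in\mathcal F$, depending only on $N$ and Δ, such that any Δ-coherent head containing a prediction $\mu$ with

$$\|\mu-f\|_2\le\gamma/20\qquad\text{or}\qquad d_{\rm CIF}(\mu,f)\le\gamma/(2000N)$$

has size $M\ge c\min\{1/\Delta,\ N^2/\log N\}$.

*Proof.* If $\Delta=0$, replace it by $(\log N)/N^2$. Otherwise replace Δ by its least multiple that is at least $(\log N)/N^2$, and replace $P$ by the corresponding power. In both cases (3) holds with a substochastic matrix $P$. Put

$$n=\lfloor1/(4\Delta)\rfloor,\qquad\ell=n\Delta\in[1/8,1/4],\qquad\eta=N/n,\qquad d=N/2-1.$$

Then $5N\le n\le N^2/\log N$. In particular,

$$1/N\le\eta\le1/5,\qquad(\log N)/n\le\eta^2.\tag{9}$$

It suffices to prove $M\ge cn$. Fixed powers of $N$ will be absorbed into factors $C^d$.

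**Step 1: a target with a flat spectrum.** Let $\mathcal B=\{N+1,\dots,2N\}$. The Rudin–Shapiro signs $e_j=\pm1$ satisfy $|\sum_{j\in\mathcal B}e_jz^j|\le\sqrt{2N}$ for $|z|=1$ (Rudin, 1959). Fix $a_0$ with $a<a_0<\min\{R,(1-s_*)/K\}$. Put $f_k=a_0$ for $k\ge2$, and

$$f_1(t)=a_0+\frac{\gamma}{\sqrt N}\sum_{j\in\mathcal B}e_j\cos(2\pi jt/\ell).$$

By Bernstein's inequality, the perturbation has $C^\beta$ norm at most $Cc_0$. Hence $f\in\mathcal F$ for small $c_0$.

Write $\mu=\alpha\theta$, and set $\rho=1-N^{-\beta-4}$, so that $1-\rho^n\le N^{-\beta-2}$. For $l,j\in\mathcal B$, define

$$y_l=\int_{(0,\ell]}e^{-2\pi ilt/\ell}\,\theta(dt\times\{1\})\in\mathbb C^M,\qquad z_j=e^{-2\pi ij/n},$$

$$H_{lj}=\frac1n\sum_{p=0}^{n-1}z_j^p\rho^p\,\alpha P^{n+p}y_l.$$

The entries of $y_l$ have modulus at most 1. By (3), $\alpha P^{n+p}y_l$ is the $l$th Fourier integral of the cause-1 part of $\mu$ over the window of length $\ell$ starting at $(n+p)\Delta$. All these windows lie in $[0,3/4]$.

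Let $H^0$ be the matrix obtained by using $f_1$ in these integrals and replacing $\rho$ by 1. By orthogonality, $H^0$ is diagonal with entries $\pm\gamma\ell/(2\sqrt N)$.

Let $\chi_p$ be the signed measure $\rho^p\mu(\cdot\times\{1\})-f_1\,dt$ on the $p$th window, translated to $(0,\ell]$. Let $b_p\in\mathbb C^{\mathcal B}$ be its vector of Fourier integrals.

- Under the first hypothesis, Bessel's inequality gives $\|b_p\|\le\sqrt\ell\,(\gamma/20+RN^{-\beta-2})$.
- Under the second, the distribution function of $\chi_p$ is bounded by $\zeta=\gamma/(1000N)+N^{-\beta-2}$. Integration by parts and Bessel's inequality give $\|b_p\|\le(\sqrt N+4\pi N)\zeta$.

In either case $\|b_p\|\le\gamma\ell/\sqrt{32}$ for large $N$. Discrete Parseval in $p$ bounds the Frobenius norm of $H-H^0$ by the same number. Thus $\sigma_{N/2+1}(H-H^0)\le\gamma\ell/(4\sqrt N)$, and Weyl's inequality gives

$$\sigma_{N/2}(H)\ge\gamma\ell/(4\sqrt N).\tag{10}$$

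**Step 2: the chain as a contraction.** Let $\pi=\sum_{p\ge0}\alpha(\rho P)^p$. Delete the states with $\pi_m=0$. They are unreachable from $\alpha$, so this leaves $H$ unchanged and does not increase $M$. With $\Pi=\operatorname{diag}(\pi)$, put

$$U=\Pi^{-1/2}\rho P^\top\Pi^{1/2},\qquad u=\Pi^{-1/2}\alpha^\top,\qquad L=I-U,\qquad E=(L+L^*)/2.$$

We have $\rho\pi P=\pi-\alpha\le\pi$ and $P\mathbf 1\le\mathbf 1$, so Cauchy–Schwarz gives $\|U\|\le1$. Also $\|u\|\le1$, because $\alpha\le\pi$.

The matrix $\Pi^{1/2}L\Pi^{1/2}=(I-\rho P^\top)\Pi$ has nonpositive off-diagonal entries, row sums $\alpha_m\ge0$, and positive column sums. Its symmetric part is strictly diagonally dominant, hence positive definite. Apply Lemma A.3 to this matrix with $\Pi^{-1/2}X_1$ and $\Pi^{-1/2}X_2$. This shows that (8) holds for the pair $(L,E)$.

**Step 3: many vectors that decay slowly.** Define

$$x_j=\frac1n\sum_{p=0}^{n-1}z_j^pU^pu,\qquad j\in\mathcal B,$$

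so that $\|x_j\|\le1$. Let $X^\circ$ have these columns, and let $Y$ have columns $\Pi^{1/2}y_l$. Then

$$H=\rho^{-n}Y^\top U^nX^\circ,\qquad\|Y\|^2\le N/(1-\rho).$$

By (10), $\sigma_{N/2}(U^nX^\circ)\ge N^{-C}$.

We select columns by maximal volume, as in Goreinov et al. (1997). Let the rows of $W$ be the adjoints of the $N/2$ leading right singular vectors of $U^nX^\circ$. Choose a set $\mathcal J$ of $N/2$ columns maximizing $|\det W_{\mathcal J}|$. By Cramer's rule, the entries of $W_{\mathcal J}^{-1}W$ have modulus at most 1. Since $W$ has orthonormal rows, $\|W_{\mathcal J}^{-1}\|\le N$.

It follows that $\sigma_{d+1}(U^nX^\circ_{\mathcal J})\ge N^{-C}$. Because $U$ is a contraction, the same bound holds for $U^sX^\circ_{\mathcal J}$ whenever $s\le n$.

The volume of $U^sX^\circ_{\mathcal J}$ is at most 1 at $s=0$ and at least $N^{-CN}$ at $s=n$. So for some $s<n$, the matrix $X=U^sX^\circ_{\mathcal J}$ satisfies

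$$\frac{\operatorname{vol}(UX)}{\operatorname{vol}X}\ge e^{-CN(\log N)/n},\qquad N^{-C}\le\sigma_{d+1}(X)\le\|X\|\le\sqrt N.$$

Let $V$ be its column space. A subscript $V$ denotes the restriction of a Hermitian form to $V$, written in an orthonormal basis. For $D=I-U^*U\succeq0$, we have $\det(I-D_V)=(\operatorname{vol}(UX)/\operatorname{vol}X)^2$. By (9),

$$\operatorname{tr}D_V\le-\log\det(I-D_V)\le Cd\eta^2.\tag{11}$$

**Step 4: $L$ has size $\eta$ on $V$, while $E$ has size at most $\eta^2$.** Since $z_j^n=1$, the vector $(I-z_jU)x_j=(u-U^nu)/n$ does not depend on $j$. Thus $LX-X\Lambda$ has rank at most one, where

$$\Lambda=\operatorname{diag}(1-z_j^{-1})_{j\in\mathcal J},\qquad4\eta\le|1-z_j^{-1}|\le13\eta.$$

This is a displacement relation of the kind studied by Beckermann & Townsend (2017). Choose a $(d+1)\times d$ matrix $Z$ with orthonormal columns such that $LXZ=X\Lambda Z$. Put

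$$X_1=XZ,\qquad X_2=LX_1=X\Lambda Z.$$

Both matrices have rank $d$ and columns in $V$. By (7), $\operatorname{vol}X_2\ge(4\eta)^{d+1}\operatorname{vol}X/\|X\Lambda\|$ and $\operatorname{vol}X_1\le N^C\operatorname{vol}X$. Hence

$$\operatorname{vol}X_2\ge(c\eta)^d\operatorname{vol}X_1.\tag{12}$$

Again by (7),

$$\operatorname{vol}((\eta I+L)X)\le3\sqrt N\operatorname{vol}(X(\eta I+\Lambda)Z)\le(C\eta)^d\operatorname{vol}X.$$

Since $E\succeq0$, we have $\eta^2I+L^*L\preceq(\eta I+L)^*(\eta I+L)$. Therefore $\det(\eta^2I+L^*L)_V\le(C\eta^2)^d$.

Now use the identity $2E=L^*L+D$. If $G\succeq\eta^2I$, then $\det(G+D_V)\le\det G\cdot\exp(\operatorname{tr}D_V/\eta^2)$. With (11), this gives

$$\det(\eta^2I+E)_V\le(C\eta^2)^d.$$

By interlacing, every $d$-dimensional subspace $V'\subset V$ satisfies $\det E_{V'}\le\eta^{-2}\det(\eta^2I+E)_V$. Since $\eta^{-2}\le N^2$, we obtain

$$\det(X_i^*EX_i)\le(C\eta^2)^d(\operatorname{vol}X_i)^2,\qquad i=1,2.\tag{13}$$

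**Step 5: conclusion.** By (8) and (13),

$$(\operatorname{vol}X_2)^2=\det(X_2^*LX_1)\le\Big(\frac{CM\eta^2}d\Big)^d\operatorname{vol}X_1\operatorname{vol}X_2.$$

Comparison with (12) gives $c\eta\le CM\eta^2/d$. Hence $M\ge cd/\eta\ge cn$. ∎

### A.5 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Put $\omega=\varepsilon^{-1/\beta}$. Lemma A.1 with $\lambda=C\omega^2/\log\omega$ and Lemma A.2 with $N=C\omega$ give the upper bound for $q=\infty$. It remains to prove the lower bound for $q=2$.

Every head requires $M\ge c\omega$, by the usual width argument. Take $N'$ disjoint translates $\varphi_j$ of a smooth bump of width $1/N'$ and height $c(N')^{-\beta}$. With the other densities equal to $a_0$, every $f_1=a_0+\sum_j\pm\varphi_j$ defines a member of $\mathcal F$. The square-integrable cause-1 densities of the head, together with the constants, span at most $M+1$ dimensions. Under independent uniform signs, the mean squared distance from $f_1$ to that span is at least $(N'-M-1)\|\varphi_1\|_2^2$. Taking $N'=2(M+1)$ gives $\varepsilon\ge cM^{-\beta}$.

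Now let $N$ be the largest power of 2 with $c_0N^{-\beta}/20\ge\varepsilon$, so that $N\asymp\omega$.

- If $\Delta>1/(20N)$, then $\omega+1/\Delta\asymp\omega$, and the width bound suffices.
- Otherwise $\omega+1/\Delta\asymp1/\Delta$, and Proposition A.4 gives $M\ge c\min\{1/\Delta,\ \omega^2/\log\omega\}$. ∎

*Proof of Theorem 4.3.* For the upper bounds, apply Lemma A.1 with $\lambda\asymp M$ and at most $M-1$ states. Assign the remaining initial mass to one further state with exit rate $e^{-M}$. This changes either error by at most $e^{-M}$.

For the lower bounds, every member of $\mathrm{PH}_M$ is a prediction of a 0-coherent head of size $M$. Choose a power of 2 with $N\asymp\sqrt{M\log M}$ and $cN^2/\log N>M$, where $c$ is the constant in Proposition A.4. For the target given by that proposition with $\Delta=0$, every $\mu\in\mathrm{PH}_M$ satisfies both

$$\|\mu-f\|_2>\frac{c_0}{20}N^{-\beta}\qquad\text{and}\qquad d_{\rm CIF}(\mu,f)>\frac{c_0}{2000}N^{-\beta-1}.$$

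These are the two claimed lower bounds. ∎
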